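# Matching Exact Search for Partially Interpretable Trees: The Price in Depth and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially interpretable tree either predicts a label or hands its input to a black box. The best such tree of depth $d$ can be found by exact search, in time exponential in $d$. We ask how much extra depth a fast algorithm needs in order to do as well, on every sample and for every black box.

We first give a splitting criterion that is as cheap as that of CART. On $n$ points it grows a single tree of depth $O(d\log(n)/\epsilon)$, whose leaves can be relabeled to match any depth-$d$ tree within a factor $1+\epsilon$, in both errors and deferrals. CART and its deferral-aware version can need depth $\Omega(n)$, already for $d=2$.

For a given price of deferring, the factor $1+\epsilon$ can be removed. With $q$ features, depth $O(dn^\delta)$ suffices to match exact search in time $(nq)^{O(1/\delta)}$. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor. So in polynomial time, coming within one percent of exact search costs a logarithmic factor in depth, while matching it costs a polynomial factor.

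## 1 Introduction

A shallow decision tree explains each prediction by a few conditions, but it may be inaccurate. Partially interpretable models address this by letting the simple model pass difficult inputs to a black box (Wang and Lin, 2021; Frost et al., 2024). Such a model is judged by two numbers: how often it errs and how often it defers.

Schwartz, Berton and van Erven (2026) introduced three ways to train such trees. `PI-Branches` searches exactly. `CART-and-convert` grows an ordinary tree and then selects leaves on which to defer. `PI-CART` grows the tree with a criterion computed from the confusion matrix of the black box. They bound the loss from conversion by about $1/8$, provided that CART is nearly optimal without deferral and that the black box is about equally accurate everywhere.

Neither condition need hold, and a greedy tree can then be far worse than the optimal one. The obvious remedy is to grow it deeper. This paper asks whether some criterion on the confusion matrix makes that remedy work, and how much depth any fast algorithm must spend.

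**New algorithms.** Section 3 introduces two algorithms, and Section 4 analyzes them. `PI-Minimax` scores a node by the product of its size, the errors of its majority label and the errors of the black box. It picks the split whose worse child has the lowest score. At depth $O(d\log(n)/\epsilon)$, converting this one tree recovers the whole Pareto frontier of depth-$d$ trees within a factor $1+\epsilon$, including its non-convex parts (Theorem 1). The black box and the number of classes are arbitrary.

`PI-Lookahead` takes a price of deferring and uses $r$ levels of recursion. It replaces $1/\epsilon$ by roughly $\epsilon^{-1/r}$ (Theorem 2). Taking $\epsilon$ of order $1/n$ then matches exact search with no loss.

**A matching lower bound.** The running time of `PI-Lookahead` has an exponent linear in $r$. Section 5 shows that this is unavoidable under the Gap Exponential Time Hypothesis (Theorem 3). The best exponent for matching exact search at depth $O(dn^\delta)$ is therefore $\Theta(1/\delta)$. Both directions also cover trees that never defer, and we know of no earlier result of this kind for them.

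**Examples.** Section 6 shows that `CART-and-convert` and `PI-CART` have no guarantee like Theorem 1, and that the factor $1/\epsilon$ is necessary for criteria based on confusion counts. It also transfers Theorem 1 from the sample to the population for categorical data.

**Further related work.** For trees that make no errors, greedy algorithms approximate the minimum depth within $O(\log n)$ (Moshkov, 2003; Cicalese et al., 2014), which is optimal unless P = NP (Laber and Nogueira, 2004). Nan et al. (2015a,b) allow errors by stopping when the impurity of a leaf is small, and Zhang and Gionis (2022) stop when its mass is small. These conditions apply leaf by leaf, and do not keep the total error close to the optimum. From this literature we borrow minimax splits, products of counts as potentials, and the argument that follows the heavy path of the optimal tree.

Guarantees on total error are known for monotone targets under product distributions (Blanc, Lange and Tan, 2020) and under the uniform distribution (Blanc, Gupta, Lange and Tan, 2020). Babbar et al. (2025) combine lookahead with greedy splitting, and Heile et al. (2026) study sequences of deferring trees.

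Our recursion is in the spirit of Ehrenfeucht and Haussler (1989) and of the recursive greedy method of Charikar et al. (1999). Our lower bound builds on known reductions from decoding to learning parities and trees (Bhattacharyya et al., 2016; Koch et al., 2024). We add a sparse mask on the features, which stops even polynomially deep trees from memorizing the sample.

## 2 Partially Interpretable Trees

### 2.1 Setting

The sample consists of $n\ge2$ points $(X_i,Y_i)$, with $X_i\in\{0,1\}^q$ and $Y_i\in\{1,\dots,K\}$, where $K\le n$. Real features are covered by treating each threshold as a binary feature. The black box $b$ is any classifier.

Each leaf of a tree carries an *action*, which is either a class or the symbol $\bot$ for deferring to $b$. The *risk* $R_n(T)$ is the fraction of points misclassified, including errors of $b$ on deferred points. The *uncoverage* $U_n(T)$ is the fraction of points deferred.

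For a set $C$ of sample points, let $N(C)=|C|$, and let $E_a(C)$ be the number of errors made by taking action $a$ on all of $C$. In particular, $E_\bot(C)$ counts the errors of $b$. We call $N$ and all the $E_a$ the *counts*. The majority label makes $M(C)=\min_{a\neq\bot}E_a(C)$ errors, and $C$ is *pure* if $M(C)=0$.

### 2.2 The Benchmark

Let $\mathcal T_d$ be the class of trees of depth at most $d$, where $1\le d\le q$. Following Schwartz et al., we consider two problems over $\mathcal T_d$. The *constrained problem* minimizes $R_n(T)$ subject to $U_n(T)\le t$. The *Lagrangian problem* at price $\lambda>0$ has objective and value

$$
\Phi_\lambda(T)=R_n(T)+\lambda U_n(T),\qquad \Phi^*_{\lambda,d}=\min_{T\in\mathcal T_d}\Phi_\lambda(T).
$$

This is the objective of `PI-Branches` with a depth limit and no leaf penalty. For $\lambda\ge1$ deferring never helps, so the problem includes ordinary optimal trees.

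To *convert* a tree is to choose the best actions for its leaves. This is a knapsack problem in the constrained case, and a separate choice for each leaf in the Lagrangian case.

## 3 Growing Deeper Trees

### 3.1 Partially Interpretable Minimax Splits

Define the score

$$
W(C)=N(C)\,M(C)\,\max\{E_\bot(C),\tfrac12\}.
$$

Feature $j$ divides $C$ into two sides $C_{j,0}$ and $C_{j,1}$. We call the side with the smaller score *light* and the other *heavy*, breaking ties arbitrarily. For impure $C$, the *progress* of the best split is

$$
\theta(C)=1-\min_j\max_{v\in\{0,1\}}\frac{W(C_{j,v})}{W(C)}\in[0,1].
$$

`PI-Minimax` splits each node on a feature that attains this minimum. It stops at nodes that are pure, have $\theta=0$, or lie at a given depth $D$. The running time is $O(nqD)$. The algorithm uses neither $t$ nor $\lambda$.

The point of the product is that slow progress has a strong consequence.

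**Lemma 1.** *Let $C$ be impure. The light side $S_j$ of every feature $j$ satisfies $\mu(S_j)\le2\theta(C)\mu(C)$ for every count $\mu$.*

*Proof sketch.* If the heavy side keeps most of the product, then it keeps most of each factor. The error count of a non-majority class is at least $N(C)/2$, so it needs no factor of its own. See Appendix A.

### 3.2 Partially Interpretable Lookahead

Fix $\lambda$, $d$, an accuracy $\epsilon\in(0,1]$ and an integer $r\ge1$. Set

$$
\eta=(\epsilon/2)^{1/r},\qquad H=d\lceil\ln(4/\epsilon)\rceil,\qquad \rho=\frac{\eta}{4H}.
$$

The cost of action $a$ on $C$ is $c(C,a)=E_a(C)+\lambda N(C)\,\mathbb I[a=\bot]$. The cost $c(C,T)$ of a tree is the sum of these costs over its leaves, restricted to $C$.

The procedure $\mathrm{Grow}_0(C)$ returns a single leaf with the cheapest action. For $l\ge1$, $\mathrm{Grow}_l(C)$ does the following.

1. Apply minimax splits to $C$ until every leaf is pure or has $2\theta\le\rho$. Label each pure leaf by its class. Call the other leaves *stalled*.
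2. For each stalled leaf $A$, with light sides $S_j$, and for each action $a$, build a chain of $H$ splits. Start with $A_0=A$. At step $i=1,\dots,H$, compute for every feature $j$ the *gain*
$$
c(P,a)-c\big(P,\mathrm{Grow}_{l-1}(P)\big),\qquad P=S_j\cap A_{i-1}.
$$
Split on a feature of largest gain, and call its set $P_i$. Attach $\mathrm{Grow}_{l-1}(P_i)$ to that branch, and continue with $A_i=A_{i-1}\setminus P_i$. Label the last leaf $A_H$ by $a$.
3. Replace each stalled leaf by the cheapest of its $K+1$ chains.

`PI-Lookahead` runs $\mathrm{Grow}_r$ on the whole sample.

## 4 Bounds on Depth

Throughout, let $L=1+3\ln n$.

**Theorem 1.** *Let $\epsilon>0$, and grow `PI-Minimax` to depth $D\ge2dL(1+1/\epsilon)$. For every $T\in\mathcal T_d$, its leaves can be labeled so that the resulting tree $\hat T$ satisfies*

$$
R_n(\hat T)\le(1+\epsilon)R_n(T),\qquad U_n(\hat T)\le(1+\epsilon)U_n(T).
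$$

The same leaves serve every $T$. Hence Lagrangian conversion is within a factor $1+\epsilon$ of $\Phi^*_{\lambda,d}$ at all prices. Knapsack conversion with budget $(1+\epsilon)t$ is within the same factor of the constrained optimum at budget $t$. Unlike the bound of Schwartz et al., this needs no assumption on the black box or on the quality of the greedy tree, and it has no additive term. Their bound, on the other hand, compares trees of equal depth.

**Theorem 2.** *`PI-Lookahead` uses $(nq\ln(4/\epsilon))^{O(r)}$ arithmetic operations. It returns a tree $\hat T$ with $\Phi_\lambda(\hat T)\le(1+\epsilon)\Phi^*_{\lambda,d}$ and depth at most*

$$
d\,\lceil\ln(4/\epsilon)\rceil\,\big(8L(2/\epsilon)^{1/r}+r\big).
$$

*In particular, for fixed rational $\lambda>0$ and fixed $\delta\in(0,1)$, a tree with $\Phi_\lambda(\hat T)\le\Phi^*_{\lambda,d}$ and depth $O(dn^\delta)$ can be found in time $(nq)^{O(1/\delta)}$. Depth $O(d\log^2n)$ can be reached in time $(nq)^{O(\log n)}$.*

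The exponent of the running time does not depend on $d$. The proofs use two more lemmas, which are proved in full in Appendix B.

### 4.1 Proof of Theorem 1

**Lemma 2.** *Let $C_1,\dots,C_k$ be impure sets, each contained in a child of the minimax split of the previous one. Then $\sum_i\theta(C_i)\le L$.*

*Proof sketch.* The score of an impure set lies in $[1,n^3]$, and each split multiplies it by at most $1-\theta$.

Now fix $T\in\mathcal T_d$ and an impure set $C$. Walk down $T$, always taking the branch that is heavy for $C$. We call this the *heavy path*, and its end the *heavy leaf*. The points of $C$ outside the heavy leaf lie in at most $d$ light sides. By Lemma 1, the set $C^*$ of points of $C$ in the heavy leaf satisfies

$$
\mu(C^*)\ge\big(1-2d\,\theta(C)\big)\,\mu(C)\qquad\text{for every count }\mu. \tag{1}
$$

Every root-to-leaf path of the `PI-Minimax` tree contains a node that is pure or has $\theta\le L/D$. For paths shorter than $D$ this is the stopping rule, and for the others it follows from Lemma 2. Take the first such node on each path. These nodes partition the sample.

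Below a pure node, label all leaves by its class. Below any other such node $C$, label all leaves by the action $a$ of the heavy leaf of $T$ for $C$. Since $2dL/D\le\epsilon/(1+\epsilon)$, inequality (1) gives

$$
E_a(C)\le(1+\epsilon)E_a(C^*),\qquad N(C)\le(1+\epsilon)N(C^*).
$$

On $C$, the tree $T$ makes at least $E_a(C^*)$ errors, and it defers at least $N(C^*)$ points if $a=\bot$. Summing over the partition proves both inequalities. ∎

### 4.2 Proof of Theorem 2

Let $\mathrm{opt}(C)=\min_{T\in\mathcal T_d}c(C,T)$ and $\mathrm{leaf}(C)=\min_ac(C,a)$.

**Lemma 3.** *Let $1\le l\le r$, and let $A$ be a stalled leaf in a call to $\mathrm{Grow}_l$. Then $\mathrm{leaf}(A)\le2\,\mathrm{opt}(A)$, and the subtree that replaces $A$ costs at most $\mathrm{opt}(A)+\eta^l\,\mathrm{leaf}(A)$.*

*Proof sketch.* The optimal tree improves on the action of its heavy leaf only inside $d$ light sides. So each step of the chain closes a fraction $1/d$ of the remaining gap, up to the error of a recursive call. The sets passed to these calls are tiny compared to $A$, so each level of recursion shrinks the error by a factor $\eta$.

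Apply the lemma with $l=r$. Each stalled leaf $A$ of the outermost call ends with cost at most $(1+2\eta^r)\,\mathrm{opt}(A)=(1+\epsilon)\,\mathrm{opt}(A)$, and pure leaves cost nothing. Restricting the optimal tree to these leaves shows $\sum_A\mathrm{opt}(A)\le n\Phi^*_{\lambda,d}$. This proves the bound on $\Phi_\lambda(\hat T)$.

A path of $\hat T$ contains at most $rH$ chain splits. Its minimax splits, over all levels of the recursion, form a sequence as in Lemma 2, and each has $\theta>\rho/2$. There are therefore at most $2L/\rho=8HL/\eta$ of them, which gives the depth bound. Each call does polynomial work and makes at most $n(K+1)Hq$ recursive calls, which gives the running time.

Finally, let $\lambda$ have denominator $v$. All values of $\Phi_\lambda$ are multiples of $1/(nv)$, and $\Phi^*_{\lambda,d}<1$. So $\epsilon=1/(nv)$ forces $\Phi_\lambda(\hat T)\le\Phi^*_{\lambda,d}$. Take $r=\lceil2/\delta\rceil$ or $r=\lceil\log_2(2/\epsilon)\rceil$. ∎

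## 5 Lower Bound on Running Time

We use the Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017), in its usual form with linearly many clauses. It states that there are constants $\kappa,c_0>0$ for which no $O(2^{c_0m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\kappa m$ clauses.

Fix any rational $\lambda>0$. We say that an algorithm *nearly matches exact search* if, given a sample and $d$, it returns a tree with $\Phi_\lambda\le(1+1/n)\Phi^*_{\lambda,d}$.

**Theorem 3.** *The following hold even for two classes and a perfect black box.*

*(a) Under Gap-ETH there are constants $c,\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$ and every function $g$, no algorithm nearly matches exact search with depth $g(d)\,n^\delta$ in time $g(d)(nq)^{c/\delta}$.*

*(b) Unless FPT = W[1], no algorithm that also takes $r$ as input nearly matches exact search with depth $g(d,r)\,n^{1/r}$ in time $g(d,r)(nq)^{O(1)}$, for any computable $g$.*

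Part (a) shows that the exponent in Theorem 2 has the right order. In particular, under Gap-ETH no polynomial-time algorithm matches exact search with depth $d\,n^{o(1)}$. For trees without errors or deferrals, depth $O(d\log n)$ is enough. So the difficulty comes from choosing the points on which to give up.

### 5.1 Proof of Theorem 3

We reduce from the problem of writing a vector as a short sum of given vectors. Both lemmas below are proved in Appendix C. Let $\lambda'=\min\{\lambda,1/2\}$.

**Lemma 4.** *Let $u_1,\dots,u_{q_0},w\in\mathbb F_2^{m_0}$, let $k>d\ge1$ and $\omega\ge1$ be integers, and put $p=2^{-\omega}$. There is a sample with two classes, a perfect black box, $q=q_0+n$ features and*

$$
p^{-k}\le n\le\big(m_0\log_2(2q_0)\,p^{-k}\big)^{O(1)}
$$

*points, computable in time polynomial in $n$, $q$ and $m_0$, such that:*

*(i) If $w$ is a sum of at most $d$ of the $u_j$, then $\Phi^*_{\lambda,d}\le\lambda'(1-h)$, where $h=(p/2)^d/4$.*

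*(ii) If $w$ is not a sum of fewer than $k$ of the $u_j$, then for every $D\ge2$, every tree of depth at most $D$ has $\Phi_\lambda\ge\lambda'\big(1-5(Dp)^k\big)$.*

*Proof sketch.* The label is $\langle z,w\rangle$ for a pseudorandom $z$. Feature $j$ equals $\langle z,u_j\rangle$ with probability about $p$, and is set to zero otherwise. In case (i), $d$ features isolate a pure leaf. In case (ii), a tree learns almost nothing until it meets $k$ unmasked features, which happens with probability at most about $(Dp)^k$.

Suppose that $D\ge2$ and

$$
40\cdot2^d\,(Dp)^k<p^d. \tag{2}
$$

Then $5(Dp)^k$ and $1/n$ are both below $h/2$. A tree of depth at most $D$ that nearly matches exact search has $\Phi_\lambda\le\lambda'(1-h/2)$ in case (i), and a larger value in case (ii). It therefore tells the two cases apart.

We may decrease $\kappa$, so assume that $1/\kappa\ge2$ is an integer.

**Lemma 5.** *Let $s$ be a positive multiple of $1/\kappa$, and put $d=(3+\kappa)s$ and $k=(3+3\kappa)s$. For large $m$, a 3-CNF formula with $m$ clauses can be mapped in time $2^{O(m/s)}$ to vectors as in Lemma 4, with $m_0\le7m$ and $q_0\le2^{O(m/s)}$. Satisfiable formulas give case (i). Formulas in which every assignment violates at least $\kappa m$ clauses give case (ii). The implied constants depend only on $\kappa$.*

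*Proof sketch.* Replace each clause by seven linear equations, and bundle the violated equations into groups of about $m/s$.

For part (a), combine the lemmas with $\omega=\lceil m/s^2\rceil$. For large $m$, the numbers $n$ and $q$ and the construction time are at most $2^{c_1m/s}$, where $c_1$ depends only on $\kappa$. Take $D=p^{-\kappa/3}\ge2^{\kappa m/(3s^2)}$. Then

$$
(Dp)^k/p^d=p^{\kappa(1-\kappa)s}\to0\qquad\text{as }m\to\infty,
$$

so (2) holds for large $m$.

Let $s$ be the largest multiple of $1/\kappa$ with $s\le\kappa/(4c_1\delta)$. For small $\delta$ we have $s\ge\kappa/(8c_1\delta)$, and the construction takes time at most $2^{c_0m/2}$. The supposed algorithm returns a tree of depth

$$
g(d)n^\delta\le g(d)\,2^{\kappa m/(4s^2)}\le D
$$

for large $m$, in time $g(d)(nq)^{c/\delta}\le g(d)\,2^{16c_1^2cm/\kappa}$. For $c=c_0\kappa/(32c_1^2)$ this contradicts Gap-ETH.

For part (b), deciding whether $w$ is a sum of at most $d$ of the $u_j$ is W[1]-hard with parameter $d$ (Downey et al., 1999). For an instance of length $\Lambda$, use Lemma 4 with $k=d+1$ and $\omega=\lceil(\log_2\Lambda)/k\rceil$. Then $n,q\le(2^k\Lambda)^{c_2}$ for an absolute integer constant $c_2$.

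Take $D=p^{-1/(2k)}\ge\Lambda^{1/(2k^2)}$ and $r=4c_2k^2$. We have $(Dp)^k/p^d=\sqrt p$ and $n^{1/r}\le2\Lambda^{1/(4k^2)}$. So (2) holds, and the returned tree has depth at most $D$, once $\Lambda$ exceeds a computable function of $d$. Shorter instances are solved by enumeration. This would place the problem in FPT. ∎

## 6 Examples

### 6.1 Comparison of Splitting Criteria

The first example is a version of the familiar failure of greedy trees on parities. It shows that the deferral-aware criterion of `PI-CART` does not repair this failure, even at linear depth. The second shows that the factor $d/\epsilon$ in Theorem 1 cannot be improved by changing the score. Proofs are in Appendix D.

**Proposition 1.** *(a) For every multiple $n$ of $8$, there is a sample with a perfect black box on which a depth-2 tree has $R_n=U_n=0$, but the following holds. If CART (Gini or entropy) or `PI-CART` (any $\lambda>0$) is grown to depth at most $n/8$, then every labeling has $R_n\ge1/4$ or $U_n\ge3/4$.*

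*(b) Consider any rule that scores a split by the confusion counts of its two children and breaks ties by feature order. For all $d\ge2$ and $D\ge1$, there is a sample on which every labeling of its depth-$D$ tree has at least $1+\frac{d-1}{D+d-1}$ times the smallest risk in $\mathcal T_d$.*

On the sample in (a), Theorem 1 shows that `PI-Minimax` reaches $R_n=U_n=0$ at any depth above $4L$.

### 6.2 Application to Categorical Data

A tree of logarithmic depth can memorize some samples. It cannot do so when the inputs are sufficiently sparse, as with a fixed number of dummy-encoded attributes, however many categories they have. Write $\Phi^P_\lambda$ for the population version of $\Phi_\lambda$.

**Corollary 1.** *Let the sample be drawn i.i.d. from $P$, independently of $b$, and suppose that every input has at most $\ell$ nonzero features. Let $\lambda,\epsilon\in(0,1]$. Grow `PI-Minimax` to depth $D=\lceil4dL/\epsilon\rceil$ and convert it at price $\lambda$. The result $\hat T$ has at most $(D+1)^\ell$ leaves, and with probability at least $1-\zeta$,*

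$$
\Phi^P_\lambda(\hat T)\le(1+\epsilon)^3\min_{T\in\mathcal T_d}\Phi^P_\lambda(T)+O\!\left(\frac{(D+1)^\ell\log(q+K)+\log(1/\zeta)}{\epsilon n}\right).
$$

## 7 Conclusion

Extra depth can replace exact search for partially interpretable trees. For a constant relative loss, one greedy tree that is logarithmically deeper serves all deferral budgets at once. For no loss at a given price, a factor $n^\delta$ in depth requires a running time with exponent $\Theta(1/\delta)$, assuming Gap-ETH.

**Limitations and future work.** Theorems 1–3 concern the training objective, and they bound the length of explanations rather than the number of leaves. The upper bounds are uninformative when balanced splits can isolate every point, since depth $O(\log n)$ then fits any labels. We have not evaluated the algorithms experimentally. Finally, Theorem 2 treats only the Lagrangian problem. We do not know whether the constrained problem can be matched exactly at depth $O(dn^\delta)$ in polynomial time.

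## A Supplement to Section 3

### A.1 The Proof of Lemma 1

Write $\theta=\theta(C)$. The claim is trivial for $\theta\ge1/2$, so assume $\theta<1/2$. The heavy side $C'=C\setminus S_j$ has $W(C')\ge(1-\theta)W(C)$. None of the three factors of $W$ increases on passing to a subset, so each keeps at least a fraction $1-\theta$ of its value. We go through the counts.

- The first factor gives $N(S_j)\le\theta N(C)$.
- Let $a^*$ be a majority class of $C$. Then $E_{a^*}(C')\ge M(C')\ge(1-\theta)E_{a^*}(C)$, so $E_{a^*}(S_j)\le\theta E_{a^*}(C)$.
- Any other class $a$ holds at most half of $C$. Hence $E_a(S_j)\le\theta N(C)\le2\theta E_a(C)$.
- If $E_\bot(C)=0$, there is nothing to prove for $\bot$. Otherwise $\max\{E_\bot(C'),\frac12\}\ge(1-\theta)E_\bot(C)>\frac12$. The maximum then equals $E_\bot(C')$, so $E_\bot(S_j)\le\theta E_\bot(C)$. ∎

## B Supplement to Section 4

### B.1 The Proof of Lemma 2

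An impure set has $N\ge2$ and $M\ge1$, so its score lies in $[1,n^3]$. Since $W$ is monotone under inclusion, $W(C_{i+1})\le(1-\theta(C_i))W(C_i)$. Therefore

$$
1\le W(C_k)\le n^3\exp\Big(-\sum_{i<k}\theta(C_i)\Big).
$$

Take logarithms and add $\theta(C_k)\le1$. ∎

### B.2 The Proof of Lemma 3

Let $T\in\mathcal T_d$ attain $\mathrm{opt}(A)$, and let $a$ be the action of its heavy leaf for $A$. Since $2d\,\theta(A)\le d\rho\le1/2$, inequality (1) gives $\mathrm{opt}(A)\ge c(A,a)/2$. Hence

$$
\mathrm{opt}(A)\le\mathrm{leaf}(A)\le c(A,a)\le2\,\mathrm{opt}(A). \tag{3}
$$

This proves the first claim. We prove the second by induction on $l$, together with

$$
c\big(C,\mathrm{Grow}_l(C)\big)\le\mathrm{opt}(C)+\eta^l\,\mathrm{leaf}(C)\qquad\text{for all }C. \tag{4}
$$

For $l=0$, (4) is immediate. For $l\ge1$, it follows from the second claim by summing over stalled leaves, because disjoint subsets $A$ of $C$ satisfy $\sum_A\mathrm{opt}(A)\le\mathrm{opt}(C)$ and $\sum_A\mathrm{leaf}(A)\le\mathrm{leaf}(C)$. It remains to derive the second claim from (4) at level $l-1$.

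*Error of a recursive call.* By Lemma 1, every subset $P$ of a light side of $A$ has $c(P,a')\le\rho\,c(A,a')$ for all actions $a'$. So $\mathrm{leaf}(P)\le\rho\,\mathrm{leaf}(A)$, and (4) gives

$$
c\big(P,\mathrm{Grow}_{l-1}(P)\big)\le\mathrm{opt}(P)+\nu,\qquad \nu=\eta^{l-1}\rho\,\mathrm{leaf}(A). \tag{5}
$$

Consider the chain for the action $a$. Its excess cost, if stopped after $i$ steps, is

$$
\Delta_i=\sum_{i'\le i}c\big(P_{i'},\mathrm{Grow}_{l-1}(P_{i'})\big)+c(A_i,a)-\mathrm{opt}(A).
$$

By (3), $\Delta_0\le\mathrm{leaf}(A)$. Let $G_i=c(A_i,a)-c(A_i,T)$. Using (5) and $\mathrm{opt}(P)\le c(P,T)$, we get

$$
\Delta_i\le H\nu+G_i. \tag{6}
$$

*Gain of a step.* We claim that at step $i+1$ some feature has gain at least $G_i/d-\nu$. If $G_i\le0$, then every feature does, by (5) and $\mathrm{opt}(P)\le c(P,a)$.

Otherwise, group the points of $A_i$ by the node at which they leave the heavy path of $T$ for $A$. There are at most $d$ groups, and points in the heavy leaf contribute nothing to $G_i$. So some group $Q$ has $c(Q,a)-c(Q,T)\ge G_i/d$. If its node tests feature $j$, then $Q\subseteq P=S_j\cap A_i$.

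Keep the labels of $T$ below the light branch of this node, and relabel all other leaves by $a$. The resulting tree is in $\mathcal T_d$, and it shows that $\mathrm{opt}(P)\le c(P,a)-G_i/d$. The claim now follows from (5).

*Conclusion.* Each step lowers $\Delta_i$ by its gain. By the claim and (6), $\Delta_{i+1}\le\Delta_i-(\Delta_i-H\nu)/d+\nu$, which is the same as

$$
\Delta_{i+1}-(H+d)\nu\le(1-1/d)\big(\Delta_i-(H+d)\nu\big).
$$

Therefore

$$
\Delta_H\le e^{-H/d}\,\mathrm{leaf}(A)+2H\nu\le\Big(\frac{\eta^r}2+\frac{\eta^l}2\Big)\mathrm{leaf}(A)\le\eta^l\,\mathrm{leaf}(A).
$$

The cheapest chain is at least as good as this one. ∎

## C Supplement to Section 5

### C.1 The Proof of Lemma 4

We use two constructions of Naor and Naor (1993) and Alon et al. (1992). For every $\beta\in(0,1/2]$, the following multisets can be built in time polynomial in their total length.

- A multiset of $(m_0/\beta)^{O(1)}$ vectors $z\in\mathbb F_2^{m_0}$ such that $|\mathbb E_z(-1)^{\langle z,u\rangle}|\le\beta$ for every $u\ne0$.
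- For any $B\ge2$ and $k'\ge1$, a multiset of $(k'\log_2(B)/\beta)^{O(1)}$ strings of $B$ bits, in which any $i\le k'$ bits are all $1$ with probability within $\beta$ of $2^{-i}$.

Take $\beta=p^k$, $k'=\omega k$ and $B=\max\{2,\omega q_0\}$. Let $\xi_j$ be the product of the $j$-th block of $\omega$ bits, and call feature $j$ *active* if $\xi_j=1$. Any $i\le k$ features are then all active with probability within $\beta$ of $p^i$.

The sample has one point for each pair $(z,\xi)$. If necessary, we repeat all points equally often so that $n\ge1/\beta$. The labels and features are

$$
Y=\langle z,w\rangle\in\{0,1\},\qquad X_j=\xi_j\,\langle z,u_j\rangle\quad(j\le q_0).
$$

We also add, for each point, a *private* feature that equals $1$ only on that point. All inputs are then distinct, so we can choose $b$ with $b(X)=Y$ on the sample. Probabilities below refer to a uniformly random sample point.

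*Case (i).* Write $w=\sum_{j\in J}u_j$ with $|J|\le d$ minimal, so that these $u_j$ are linearly independent. Expanding in characters shows that $\langle z,u_j\rangle=1$ for all $j\in J$ with probability at least $2^{-d}-\beta$.

Query the features in $J$. The leaf on which they all equal $1$ is pure. Since $\beta\le p^d/2$, its mass is at least $(p^d-\beta)(2^{-d}-\beta)\ge h$. On every other leaf, the better of deferring and predicting the majority costs at most $\lambda'$ per point. Hence $\Phi^*_{\lambda,d}\le\lambda'(1-h)$.

*Case (ii).* We may assume that $D$ is an integer and that no path repeats a feature. A leaf with $N_0$ and $N_1$ points of the two classes costs at least

$$
\min\{\lambda(N_0+N_1),N_0,N_1\}\ge\lambda'\big(N_0+N_1-|N_0-N_1|\big).
$$

Let $F=1$ on leaves with $N_0\ge N_1$, and $F=-1$ on the others. Summing over leaves gives $\Phi_\lambda\ge\lambda'\big(1-\mathbb E[F\,(-1)^Y]\big)$.

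Define a modified walk down the tree. It answers $0$ to every private feature, and it *aborts* on reaching its $k$-th active feature. Let $F'=0$ if it aborts, and otherwise let $F'$ be the value of $F$ at the leaf it reaches. Then $F'=F$ unless the walk aborts or meets the point's own private feature. We bound three terms.

First, fix $\xi$. The walk asks fewer than $k$ questions of the form $\langle z,u_j\rangle$, so it has at most $2^k$ outcomes. The indicator of each outcome is an average of terms $\pm(-1)^{\langle z,u\rangle}$, where $u$ is a sum of fewer than $k$ of the $u_j$. Since $u+w\neq0$, each term has correlation at most $\beta$ with $(-1)^Y$ in absolute value. So $\mathbb E[F'(-1)^Y]\le2^k\beta$.

Second, fix $z$. The depths at which the walk meets its $k$ active features determine the walk, because all other answers are $0$. They therefore determine $k$ distinct features that must all be active. The probability of aborting is at most $\binom Dk(p^k+\beta)\le2D^k\beta$.

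Third, the walk only visits nodes that lie below fewer than $k$ answers $1$. There are at most $\sum_{i=1}^k\binom Di\le D^k$ such internal nodes, and each tests at most one private feature. So a point meets its own private feature with probability at most $D^k/n\le D^k\beta$.

We have $|F-F'|=1$ after an abort, and $|F-F'|\le2$ always. Altogether,

$$
\mathbb E[F\,(-1)^Y]\le(2^k+2D^k+2D^k)\beta\le5(Dp)^k.\qquad∎
$$

### C.2 The Proof of Lemma 5

For each clause, write seven equations over $\mathbb F_2$, stating that each nonempty subset of its three literals sums to $1$. A satisfied clause violates exactly three of them, and an unsatisfied clause violates all seven. Call the full system $\Gamma x=y$, with $y\in\mathbb F_2^{7m}$.

Let $\Pi$ be a linear map on $\mathbb F_2^{7m}$ whose kernel is the column space of $\Gamma$, and set $w=\Pi y$. The vectors $e$ with $\Pi e=w$ are exactly the violation patterns $y+\Gamma x$. Their minimum weight is $3m$ for a satisfiable formula. It is at least $(3+4\kappa)m$ if every assignment violates at least $\kappa m$ clauses.

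Divide the coordinates into $\kappa s$ blocks of length at most $\lceil7m/(\kappa s)\rceil$, and let $\tau=\lceil m/s\rceil$. Let the $u_j$ be the vectors $\Pi e$ for all $e$ that have weight at most $\tau$ and are supported in one block. There are at most $\kappa s\,2^{\lceil7m/(\kappa s)\rceil}$ of them.

A pattern of weight $3m$ splits into at most $3m/\tau+\kappa s\le d$ such pieces, which gives case (i). Conversely, a sum of fewer than $k$ pieces has weight less than $k\tau\le(3+3\kappa)(m+s)$. For large $m$ this is below $(3+4\kappa)m$, which gives case (ii). ∎

## D Supplement to Section 6

### D.1 The Proof of Proposition 1

*(a)* Arrange the points in $n/2$ pairs. Half of the pairs have label $0$, with $(X_1,X_2)$ equal to $(0,0)$ and $(1,1)$. The others have label $1$, with values $(0,1)$ and $(1,0)$. Give each pair its own indicator feature. Since $Y=X_1\oplus X_2$, a depth-2 tree has $R_n=U_n=0$.

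With a perfect black box, each of the three criteria minimizes the size-weighted average of a concave function $G$ of the fraction of positive labels. This function vanishes at $0$ and $1$ and is positive in between. For `PI-CART`, concavity holds because the PIM-entropy is defined as a minimum of average losses. Positivity holds because zero loss requires predicting the correct label with certainty and without deferring.

Consider a union of pairs with positive fraction $\pi\in(0,1)$. Splitting on $X_1$ or $X_2$ leaves this fraction unchanged, so it gains nothing. If splitting off a positive pair gains nothing, then $G$ is affine on $[\pi',1]$ for some $\pi'<\pi$. If splitting off a negative pair gains nothing, then $G$ is affine on $[0,\pi'']$ for some $\pi''>\pi$. Both together would force $G=0$.

So every split removes one pair. After at most $n/8$ splits, the remaining leaf has at least $3n/4$ points, including at least $n/4$ of each class.

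*(b)* Let $b$ be constant. Take $D$ decoy pairs, each with one point of each class and its own indicator feature. List these features first. Add $d-1$ groups of four points. Each group has two features of its own, which take all four combinations of values on the group, and the label is their parity. All other entries are zero.

Each feature equals $1$ on exactly one point of each class. So, as long as only decoys have been split off, all unused features have the same score. Up to depth $D$ the rule therefore splits off only decoys, and every leaf is balanced. Every labeling then makes $D+2(d-1)$ errors.

A depth-$d$ tree can test the first feature of each group in turn, and test the second feature whenever the first equals $1$. This saves one error per group and leaves $D+d-1$ errors. ∎

### D.2 The Proof of Corollary 1

Every node of the tree contains a sample point, and no path repeats a feature. So each path has at most $\ell$ answers $1$. A leaf is determined by the depths of these answers, which gives at most $S=(D+1)^\ell$ leaves. Listing nodes in preorder shows that there are at most $(q+K+2)^{2S}$ labeled trees with at most $S$ leaves.

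The loss of each point lies in $[0,2]$. Apply the multiplicative Chernoff bounds to all of these trees and to a population-optimal $T^*\in\mathcal T_d$. By a union bound, with probability at least $1-\zeta$ they all satisfy

$$
\Phi^P_\lambda\le(1+\epsilon)\Phi_\lambda+x,\qquad \Phi_\lambda\le(1+\epsilon)\Phi^P_\lambda+x,
$$

where $x=O\big((S\log(q+K)+\log(1/\zeta))/(\epsilon n)\big)$. Theorem 1 gives $\Phi_\lambda(\hat T)\le(1+\epsilon)\Phi_\lambda(T^*)$. Chaining the three inequalities completes the proof. ∎
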